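\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,times}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rs}{R_{\sup}}
\newcommand{\Rc}{R_{\mathrm{cl}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\be}{\bar\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Policy Learning with Counterfactual Utilities:\\ Nuisance Classifiers Matter Only Where the Decision Is Close}
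\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When utility depends on all potential outcomes, the value of a policy is only partially identified, and the worst-case expected utility loss has kinks. Ben-Michael, Imai and Jiang bound the excess worst-case loss of a learned policy by the regret of classifiers that locate these kinks. That regret is of first order in the error of the outcome model unless a margin condition holds along every kink. We show that only the points at which a kink meets the decision boundary need to be controlled. For the asymmetric ``do no harm'' utility, there is one such point when the comparator is a constant policy, and there are at most five when it is the oracle. Our estimator may override the policy class on a thin band around the kinks. It keeps the earlier guarantees, and it turns the second-order remainder into a third-order one when the outcome probabilities have a bounded density. The result covers every counterfactual utility with finitely many treatments and outcomes. Given a black-box outcome model and a nondegeneracy condition, the new rate is minimax optimal, and learners confined to the policy class cannot improve on the old one. Finally, for minimax regret with a costless treatment, a rule that may toss a fair coin matches every deterministic policy up to a multiple of the excess log loss of the outcome model, with no margin condition.
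\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a hospital that wants a simple rule for assigning a risky procedure, and that counts a death caused by the procedure more heavily than a death it fails to prevent. No trial reveals how many patients are harmed, so the hospital must work with bounds. The formula for the upper bound changes according to whether the survival probabilities with and without the procedure sum to more than one. For some patients it is hard to tell which formula applies. If both formulas recommend the same action for such a patient, should this uncertainty be costly?

Under existing guarantees it is. \citet{BIJ2024}, henceforth BIJ, estimate the applicable formula with \emph{nuisance classifiers} and then minimize an estimated worst-case loss over a policy class. Their Theorems~4.1 and~4.2 bound the excess loss by a Rademacher complexity, a doubly robust product of errors, and the regrets of the nuisance classifiers. If the outcome model has uniform error $\be$, the last component is of order $\be$ in general. It is of order $\be^{1+\alpha}$ under a margin condition with exponent $\alpha$ along all the \emph{kinks}, where the formula changes.

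In this paper, we replace the kinks by a smaller \emph{critical set}, on which the formula changes and the optimal treatment is also tied. We let the learner veto a clearly inferior action for units that lie near a kink. The resulting estimator satisfies the bounds of BIJ up to constants, and it also satisfies a bound in which only errors near the critical set count. Table~\ref{tab:summary} shows the consequences. The learned policy need not belong to the original class, although under the margin condition of BIJ it can be made to agree with a member of the class outside a vanishing fraction of the population. We prove that leaving the class is necessary for the improvement, and that the rate is optimal among all learners of deterministic policies. For minimax regret with a costless treatment, we then remove the margin condition altogether by allowing a fair coin as a third action.

\begin{table}[h]
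\centering
\begin{tabular}{lcc}
\toprule
Condition on the outcome probabilities & BIJ & This paper\\
\midrule
Margin $\alpha$ at the kinks and $\beta\ge\alpha$ at the critical set & $\be^{1+\alpha}$ & $\be^{1+\beta}$\\
Bounded joint density & $\be^{2}$ & $\be^{3}$\\
No mass near the critical set, $\be$ small & $\be$ & $0$\\
None (oracle comparator, zero cost) & $\sqrt{\KL}$ & $\KL$, using a coin\\
\bottomrule
\end{tabular}
\caption{Order of the remainder caused by the kinks. Here $\be$ is the uniform error of the outcome model and $\KL$ is its excess log loss.}
\label{tab:summary}
\end{table}

\paragraph{Related Literature.}
We build on empirical welfare maximization with doubly robust scores \citep{Kitagawa2018,Athey2021}. Under partial identification, its analysis has relied on margin conditions at the points where the bounds are not differentiable. This is the approach of BIJ and \citet{DAdamo2023}, of \citet{BenMichael2025} for general conditional linear programs, and of \citet{Zhang2026} for ordinal outcomes. With $L_2$ error $\be$, for example, the best smoothing level in Theorem~1 of \citet{Zhang2026} gives the remainder $\be^{2(1+\alpha)/(2+\alpha)}$. Similar conditions are used to estimate the bounds themselves \citep{Kallus2022,Levis2025,Huang2026}. \citet{Hruza2026} allow several treatments and obtain a first-order remainder. Plug-in rules, which ignore the policy class, instead use a margin condition along the whole decision boundary \citep{Audibert2007,Qian2011}. The critical set lies within both the kinks and the decision boundary, so either kind of condition implies ours.

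A second strand obtains faster rates by leaving the class and abstaining from a decision \citep{Bousquet2021,Zhu2022,Sawarni2025}. Our coin rule borrows this idea. There, the advantage of abstention is a parameter of the loss. Here it comes from the fact that randomization lowers minimax regret under ambiguity \citep{Manski2007,Cui2021}, and it vanishes as outcomes become deterministic. We handle that region through the log loss, in the spirit of \citet{Foster2021}. Our lower bounds use the black-box model and the fine-scale mixtures of \citet{Balakrishnan2023}.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} sets up the problem and reviews the existing estimator. Section~\ref{sec:critical} introduces the critical set. Section~\ref{sec:learn} gives the new estimator together with upper and lower bounds. Section~\ref{sec:app} specializes these results to the utility of BIJ and analyzes the coin rule, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

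\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and assumptions}

We observe $n$ independent copies of $(X,D,Y)$. The treatment $D$ lies in a finite set $\cA$, the potential outcomes $Y(w)$ lie in a finite set $\mathcal Y$, and $Y=Y(D)$. Both sets have at least two elements.

\begin{assumption}[Ignorability and overlap]
\label{a:ignore}
The vector $(Y(w))_{w\in\cA}$ is independent of $D$ given $X$, and $d_w(x)\equiv\Pr(D=w\mid X=x)\ge\eta>0$ for all $w$ and $x$.
\end{assumption}

Let $m(x)$ be the vector with entries $m_{wy}(x)=\Pr(Y(w)=y\mid X=x)$. It lies in a product of simplices $\cM$ of dimension $k=|\cA|(|\mathcal Y|-1)$. We write $|\cdot|$ for the maximum norm, in which $\cM$ has diameter one, and we set $\dist(p,\emptyset)=1$. Neighborhoods are taken within $\cM$. Interiors and Lebesgue measure refer to its affine hull. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

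\subsection{Counterfactual utilities and worst-case loss}

A counterfactual utility $u(a;\mathbf y)$ depends on the treatment $a$ and on the full vector $\mathbf y$ of potential outcomes. The comparator chooses the best treatment in a set $\mathcal C\subseteq\cA$, knowing the conditional joint law of the potential outcomes. A singleton $\mathcal C$ gives a constant policy, and $\mathcal C=\cA$ gives the oracle. Let $\mathcal J(p)$ be the set of joint laws with marginals $p\in\cM$. The joint law can be chosen separately at each $x$, so the worst-case expected utility loss of a policy $\pi:\mathcal X\to\cA$ is
\[
\Rs(\pi)=\E\big[\ell_{\pi(X)}(m(X))\big],\qquad
\ell_a(p)=\max_{w\in\mathcal C}\ \max_{e\in\mathcal J(p)}\ \sum_{\mathbf y}e(\mathbf y)\{u(w;\mathbf y)-u(a;\mathbf y)\}.
\]
Given a policy class $\Pi$, we study the excess loss $\cE(\pi)=\Rs(\pi)-\inf_{\pi'\in\Pi}\Rs(\pi')$. We take the usual measurability of suprema over $\Pi$ for granted.

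By linear programming duality, each inner maximum is a minimum of finitely many affine functions of $p$. Cut $\cM$ along every hyperplane on which two of these functions agree. This gives finitely many closed $k$-dimensional polytopes, which we call \emph{cells}. On each cell, every $\ell_a$ and $\min_b\ell_b$ has an affine formula.

\subsection{Policy learning with nuisance classifiers: A review}
\label{sec:review}

Let $\hat m:\mathcal X\to\cM$ and $\hat d_w\ge\eta$ be estimates of $m$ and $d_w$. Put $\gamma_w=\one\{D=w\}/d_w(X)$ and $\hat\gamma_w=\one\{D=w\}/\hat d_w(X)$. The doubly robust score $\widehat\Gamma$ has entries
\[
\widehat\Gamma_{wy}=\hat m_{wy}(X)+\hat\gamma_w\,\big[\one\{Y=y\}-\hat m_{wy}(X)\big]
\]
and lies in the affine hull of $\cM$. For each $x$ and $a$, the nuisance classifiers pick from a fixed finite list an affine function $g_a(x,\cdot)$, which is their guess at the formula for $\ell_a$ at $m(x)$. \emph{Plug-in} classifiers pick the formulas on a cell that contains $\hat m(x)$. As in BIJ, all of these objects are fit on a separate sample and treated as fixed. The estimator of BIJ is
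\[
\check\pi\in\argmin_{\pi\in\Pi}\hat R(\pi),\qquad \hat R(\pi)=\frac1n\sum_{i=1}^n g_{\pi(X_i)}(X_i,\widehat\Gamma_i).
\]
The cost of choosing wrong formulas is measured by
\[
\Rc=\E\Big[\max_{a,b}\big|(\ell_a-\ell_b)(m(X))-(g_a-g_b)(X,m(X))\big|\Big].
\]
In the settings of their Theorems~4.1 and~4.2, $\Rc$ is at most the combination of classifier regrets that appears in those theorems (see Appendix~\ref{sec:mainproofs}).

Throughout, $\Lambda>0$ bounds both the Lipschitz constant and the absolute value on $\cM$ of every formula for $\ell_a-\ell_b$ and of every $g_a-g_b$. Thus $\ell_a-\ell_b$ is $\Lambda$-Lipschitz.

\section{The critical set of a counterfactual utility}
\label{sec:critical}

Let $G_a(p)=\ell_a(p)-\min_b\ell_b(p)$ be the suboptimality of treatment $a$, and let $\cA(p)=\{a:G_a(p)=0\}$. Each $G_a$ is $\Lambda$-Lipschitz. The \emph{kink set} and the \emph{critical set} are
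\begin{align*}
\cK&=\{p:\text{for some }a,b\in\cA,\ \ell_a-\ell_b\text{ is affine on no neighborhood of }p\},\\
\cS&=\{p:\text{for some }a,b\in\cA(p),\ \ell_a-\ell_b\text{ is affine on no neighborhood of }p\}.
\end{align*}
Near a point outside $\cS$, each treatment is either clearly inferior or can be compared with the best one through a single affine formula. To quantify ``near,'' call $(a,b,F,F')$ a \emph{conflict} if $\ell_a-\ell_b$ has different formulas on the cells $F$ and $F'$, and define
\[
r(p)=\min\left[1,\ \min_{\text{conflicts }(a,b,F,F')}\max\left\{\frac{G_a(p)}{\Lambda},\frac{G_b(p)}{\Lambda},\dist(p,F),\dist(p,F')\right\}\right].
\]
This function does not depend on the distribution of the data.

\begin{lemma}[Distance to the critical set]
\label{lem:radius}
\leavevmode
\begin{enumerate}
\item[(a)] The sets $\cS\subseteq\cK$ are finite unions of polytopes of dimension less than $k$. The function $r$ is $1$-Lipschitz, and $r(p)\ge\kappa\dist(p,\cS)$ for a constant $\kappa>0$.
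\item[(b)] Let $F$ be a cell containing $p$. The formula for $\ell_a-\ell_b$ on $F$ is correct at $z\in\cM$ if $|z-p|\le\dist(p,\cK)$. It is also correct if $|z-p|<r(p)$ and $\max\{G_a(p),G_b(p)\}<\Lambda r(p)$.
\end{enumerate}
\end{lemma}

The critical set usually has lower dimension than the kink set. The following condition is not needed for the upper bounds. We use it to interpret them and to prove the lower bounds.

\begin{assumption}[Nondegeneracy]
\label{a:nondeg}
(i) For every $p$, each $a\in\cA(p)$ is the unique optimal treatment at points arbitrarily close to $p$. (ii) The set $\cS$ has dimension at most $k-2$.
\end{assumption}

\begin{proposition}[Generic costs]
\label{prop:generic}
Let the comparator be constant and let $u(a;\mathbf y)=u^0(a;\mathbf y)-c_a$. For every $u^0$, Assumption~\ref{a:nondeg} holds for all cost vectors $(c_a)$ outside a finite union of hyperplanes.
\end{proposition}

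Section~\ref{sec:app} verifies the assumption for the utility of BIJ, including the oracle comparator.

\section{Learning a policy with a veto}
\label{sec:learn}

\subsection{Estimation algorithm}

Choose a plug-in treatment $\hat a(x)\in\cA(\hat m(x))$ and a width $h\in(0,\infty]$. We say that $a$ is \emph{vetoed} at $x$ if
\[
\dist(\hat m(x),\cK)<h\qquad\text{and}\qquad G_a(\hat m(x))\ge\Lambda\, r(\hat m(x)).
\]
Let $(T\pi)(x)$ equal $\hat a(x)$ if $\pi(x)$ is vetoed at $x$, and $\pi(x)$ otherwise. Our estimator is
\begin{equation}
\label{eq:estimator}
\hat\pi\in\argmin_{\pi\in\Pi\cup T\Pi}\hat R(\pi).
\end{equation}
The data therefore decide whether the veto is used. Computing $\hat\pi$ takes two runs of the solver for $\check\pi$. In the second run, the score of each vetoed treatment is replaced by that of $\hat a$. The width $h$ serves only to limit the number of overrides, and $h=\infty$ gives an estimator with no tuning.

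\subsection{Upper bounds on the excess worst-case loss}

Let $\epsilon_w(x)=\max_y|\hat m_{wy}(x)-m_{wy}(x)|$ and $\epsilon(x)=|\hat m(x)-m(x)|$. With independent random signs $\sigma_i$, define
\begin{align*}
\mathcal R_n(\Pi)&=\sum_{a\in\cA}\E\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^n\sigma_i\one\{\pi(X_i)=a\}\Big|,\\
\xi(t)&=\frac{4\Lambda}{\eta}\Big\{4\mathcal R_n(\Pi)+\frac{t}{\sqrt n}\Big\}+2\Lambda\sum_{w\in\cA}\|\hat\gamma_w-\gamma_w\|_2\|\epsilon_w\|_2 .
\end{align*}
The quantity $\xi(t)$ collects the terms that also arise under point identification. Our new remainder is
\[
\rho=\E\big[\epsilon(X)\,\one\{\dist(m(X),\cS)\le 6\epsilon(X)/\kappa\}\big].
\]

\begin{theorem}[Excess worst-case loss]
\label{thm:upper}
Under Assumption~\ref{a:ignore}, the following hold together with probability at least $1-\exp(-t^2/2)$. They also hold in expectation with $t=0$.
\begin{enumerate}
\item[(a)] With any nuisance classifiers, $\cE(\hat\pi)\le\xi(t)+\Rc$.
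\item[(b)] With plug-in classifiers,
\[
\cE(\hat\pi)\le2\xi(t)+5\Lambda\rho+5\Lambda\,\E\big[\epsilon(X)\one\{\epsilon(X)>h\}\big].
\]
\item[(c)] With plug-in classifiers, the estimator without a veto satisfies
\[
\cE(\check\pi)\le2\xi(t)+8\Lambda\rho+2\inf_{\pi\in\Pi}\E\big[G_{\pi(X)}(m(X))\big].
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the veto preserves the guarantees of BIJ. Part (b) is the improvement. A unit near a kink may be assigned the wrong formula and yet contribute nothing to $\rho$. The last term in (c) is the approximation error of $\Pi$. When $\Pi$ contains an unconstrained minimax policy, the original estimator therefore already has the smaller remainder.

To obtain rates, say that the \emph{margin condition at $\mathcal Z$ with exponent $\beta\ge0$} holds if
\[
\Pr\{\dist(m(X),\mathcal Z)\le s\}\le C_0s^\beta\quad\text{for all }s>0.
\]
For $q\in[1,\infty]$ and $\be\in(0,1]$, put $s_\beta=\be^{\,q/(q+\beta)}$, with $s_\beta=\be$ when $q=\infty$.

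\begin{corollary}[Margin condition at the critical set]
\label{cor:margin}
Suppose that Assumption~\ref{a:ignore} holds, that $\|\epsilon\|_q\le\be$, and that the margin condition holds at $\cS$ with exponent $\beta$. With plug-in classifiers and any $h\ge s_\beta$,
\[
\cE(\hat\pi)\le2\xi(t)+5\Lambda\{C_0(6/\kappa)^\beta+2\}\,s_\beta^{1+\beta}
\]
with probability at least $1-\exp(-t^2/2)$, and in expectation with $t=0$. Moreover, $\hat\pi$ agrees with a member of $\Pi$ outside a set of probability at most $\Pr\{\dist(m(X),\cK)\le2h\}+\Pr\{\epsilon(X)>h\}$.
\end{corollary}

The margin conditions of BIJ with exponent $\alpha$ imply the margin condition at $\cK$, and hence at $\cS$, with that exponent. We can therefore always take $\beta\ge\alpha$. Under their conditions, the choice $q=\infty$ and $h=\be$ overrides a fraction $O(\be^\alpha)$ of the population.

If $m(X)$ has a bounded density and Assumption~\ref{a:nondeg}(ii) holds, we may take $\alpha=1$ and $\beta=2$. In a randomized trial with a VC class, a uniform error of order $n^{-1/6}$ then gives excess loss $O(n^{-1/2})$, whereas Corollary~4.3 of BIJ requires $n^{-1/4}$.

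\subsection{Lower bounds}

Let $\mathcal P_\beta$ consist of all pairs $(P,\hat m)$ such that $X\in[0,1]$, the treatment is assigned uniformly at random, $\|\epsilon\|_q\le\be$, and the margin condition holds at $\cS$ with exponent $\beta$. A \emph{learner} is any map, possibly random, from $\hat m$ and the sample to a policy $\tilde\pi:[0,1]\to\cA$. Let $\Pi_V$ be the class of all policies that are constant on each of $V$ intervals of equal length.

\begin{theorem}[Minimax rate]
\label{thm:lower}
Suppose that Assumption~\ref{a:nondeg} holds and $\cS\neq\emptyset$. Fix $\alpha,\beta\ge0$ and $q\in[1,\infty]$, and let $C_0$ be sufficiently large. The following hold with constants that do not depend on $n$, $V$ or $\be$.
\begin{enumerate}
\item[(a)] If $\Pi=\Pi_V$, $V\ge2$ and $\sqrt{V/n}\le\be\le1$, then
\[
\inf_{\tilde\pi}\ \sup_{\mathcal P_\beta}\ \E\,\cE(\tilde\pi)\ \asymp\ \sqrt{V/n}+s_\beta^{1+\beta},
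\]
and the estimator in Eqn~\eqref{eq:estimator} with plug-in classifiers and $h=\infty$ attains this rate.
\item[(b)] There is a class $\Pi$ of two policies such that, for all $n$ and $\be\in(0,1]$, every learner with values in $\Pi$ has $\sup\E\,\cE(\tilde\pi)\gtrsim s_\alpha^{1+\alpha}$. The supremum is over the members of $\mathcal P_\beta$ that also satisfy the margin condition at $\cK$ with exponent $\alpha$.
\end{enumerate}
\end{theorem}

The lower bound $s_\beta^{1+\beta}$ in (a) holds for every $n$, and its construction can be placed at any prescribed point of $\cS$. No point can therefore be removed from the critical set. The distributions in (b) put no mass near $\cS$. Thus the remainder of BIJ has the best possible order for learners that stay in $\Pi$, even on problems where $\rho=0$.

\section{Application to the asymmetric ``do no harm'' utility}
\label{sec:app}

\subsection{Setup}

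Let the treatment and the outcome be binary. Identify $p$ with the pair $(p_0,p_1)\in[0,1]^2$ of success probabilities, and $m(x)$ with $(m_0(x),m_1(x))$. Treatment gains $u_g>0$ when it is useful, loses $u_l>0$ when it is harmful, and costs $c$. We assume $u_g\ne u_l$ and $0\le c<u_g$; for larger $c$ it is optimal to treat no one.

Write $\tau=p_1-p_0$ and $\omega=\min(p_0,p_1,1-p_0,1-p_1)$. The expected gain from treatment is $u_g\tau+(u_g-u_l)e_{01}-c$, where the probability of harm $e_{01}$ ranges over the Fr\'echet interval $[\tau^-,\min(p_0,1-p_1)]$. This interval has length $\omega$. The two extreme values of the gain are
\[
b_1=u_g\tau^+-u_l\tau^--c,\qquad
b_2=u_g\tau+(u_g-u_l)\min(p_0,1-p_1)-c=b_1+(u_g-u_l)\omega .
\]
Let $L=\min(b_1,b_2)$ and $U=\max(b_1,b_2)$. Theorem~4.1 of BIJ compares with never treating if $u_g<u_l$ and with always treating otherwise. In both cases $\ell_0-\ell_1=b_2$. Their Theorem~4.2 compares with the oracle, for which $\ell_0=U^+$ and $\ell_1=L^-$.

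\subsection{Finitely many critical points}

\begin{proposition}[Critical points]
\label{prop:points}
Assumption~\ref{a:nondeg} holds in each of these settings. For the constant comparators, $\cK$ is the segment $p_0+p_1=1$ and
\[
\cS=\left\{\left(\frac{u_g-c}{u_g+u_l},\ \frac{u_l+c}{u_g+u_l}\right)\right\}.
\]
For the oracle, $\cS$ has at most five points, at least one of which lies in the open square.
\end{proposition}

BIJ impose margin conditions along one line for the constant comparators and along four curves for the oracle. By Corollary~\ref{cor:margin}, a condition at one point, or at no more than five points, is enough.

\subsection{Minimax regret without a margin condition}

Now take the oracle comparator and allow treatment probabilities $\pi(x)\in[0,1]$. If the gain from treatment is $b$, the regret is $\max\{(1-\pi)b,-\pi b\}$. Hence
\[
\Rs(\pi)=\E\big[\max\{(1-\pi(X))U(m(X)),\,-\pi(X)L(m(X))\}\big].
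\]
Let $A=(U+L)/2$ and $W=(U-L)/2$, and let $\hat A$ and $\hat W$ be their values at $\hat m(x)$. Define the \emph{coin rule}
\[
\hat\pi_{\mathrm{coin}}(x)=
\begin{cases}
1,&\hat A>\hat W/6,\\
1/2,&|\hat A|\le\hat W/6,\\
0,&\hat A<-\hat W/6.
\end{cases}
\]
Put $\bar u=\max(u_g,u_l)$ and $C_u=16\bar u\{2/|u_g-u_l|+1/\min(u_g,u_l)\}$. The excess log loss of $\hat m$ for predicting $Y$ from $(D,X)$ is $\KL=\E[\sum_wd_w(X)\,\mathrm{kl}(m_w(X),\hat m_w(X))]$, where $\mathrm{kl}$ is the Bernoulli Kullback--Leibler divergence.

\begin{theorem}[Coin rule]
\label{thm:coin}
Suppose that Assumption~\ref{a:ignore} holds. With $\omega$ and $\tau$ evaluated at $m(X)$, let
\[
\rho_{\mathrm{coin}}=4\bar u\,\E\big[\epsilon(X)\one\{\omega+|\tau-c/u_g|\le C_u\epsilon(X)\}\big].
\]
\begin{enumerate}
\item[(a)] For every deterministic policy $\pi$, $\Rs(\hat\pi_{\mathrm{coin}})-\Rs(\pi)\le\rho_{\mathrm{coin}}$.
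\item[(b)] If $c=0$, then $\rho_{\mathrm{coin}}\le16\bar u(C_u+1)\,\KL/\eta$. For any $c$, if $m(X)\in[\zeta,1-\zeta]^2$ with $\zeta>0$, then $\rho_{\mathrm{coin}}\le4\bar uC_u\|\epsilon\|_2^2/\zeta$, and $\rho_{\mathrm{coin}}=0$ when $\|\epsilon\|_\infty<\zeta/C_u$.
\item[(c)] Let $\hat\pi_h$ follow the coin rule on the band $\{\dist(\hat m(x),\cK)<h\}$. Elsewhere, let it follow the member of $\Pi$ that minimizes the plug-in criterion $\hat R$ summed over observations outside the band. Then $\cE(\hat\pi_h)\le\xi(t)+\rho_{\mathrm{coin}}+2\Lambda\|\epsilon\|_2^2/h$ with probability at least $1-\exp(-t^2/2)$.
\end{enumerate}
\end{theorem}

The case $c=0$ is the one for which BIJ state the minimax regret policy and run their simulation. In this case, (a) and (b) bound the excess regret by a multiple of $\KL$ against every class of deterministic policies. No margin condition, complexity term or propensity score estimate is involved.

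No learner of deterministic policies has this guarantee. To see this, place the construction of Theorem~\ref{thm:lower}(a) at an interior critical point, with $\beta=0$ and $q=\infty$. Then $m$ and $\hat m$ stay in a compact subset of the open square, so $\KL=O(\be^2)$, while the excess regret is at least of order $\be$.

The form of the randomization also matters. The optimal fraction of \citet{Manski2007} is $U^+/(U^++L^-)$. If $L=0<U$ and $L$ is estimated as $-\delta$, its plug-in version has regret $\delta U/(U+\delta)$. This is of first order in $\delta$, whereas treating has no regret.

\section{Discussion}
\label{sec:discussion}

We showed that the regret of the nuisance classifiers is the price of staying exactly within a policy class. Once a thin band of decisions can be overridden, only the critical set matters. With a coin, even that requirement disappears for minimax regret with a costless treatment.

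The results have limits. Where a rule must belong to $\Pi$ exactly, Theorem~\ref{thm:lower}(b) rules out a general improvement, although Theorem~\ref{thm:upper}(c) gives one for classes with small approximation error. The lower bounds treat the outcome model as a black box and the propensity score as known, so they do not exclude further gains from smoothness. The constants depend on the utility, and we have not tracked their growth with the numbers of treatments and outcomes. Finally, Theorem~\ref{thm:coin} uses the deterministic benchmark of BIJ. It does not claim to match the best stochastic policy.

\appendix
\numberwithin{equation}{section}

\section{Proofs and derivations}

\subsection{Main results}
\label{sec:mainproofs}

\paragraph{Relation between $\Rc$ and the classifier regrets.}
We use the notation of Section~\ref{sec:app}. The classifiers $\hat\delta_+$, $\hat\delta_\tau$, $\hat\pi_0$ and $\hat\pi_1$ of BIJ guess whether $m_0+m_1-1$, $\tau$, $L$ and $U$, respectively, are nonnegative. Their regrets $R_+$, $R_\tau$, $R_0$ and $R_1$ are the expectations of the corresponding absolute value times the indicator of a wrong guess. The classifier $\hat\delta_+$ selects the formula for $b_2$, with expected absolute error $|u_g-u_l|R_+$. This is $\Rc$ for the constant comparators. Likewise, $\hat\delta_\tau$ selects the formula for $b_1$, with error $|u_g-u_l|R_\tau$.

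For the oracle, $g_0-g_1=\max(\hat\pi_0,\hat\pi_1)\check U+(1-\hat\pi_0\hat\pi_1)\check L$, where $\check U$ and $\check L$ are the selected formulas. The correct coefficients are $\one\{U\ge0\}$ and $\one\{L<0\}$. If the first is wrong, then either $\hat\pi_1$ is wrong, or $\hat\pi_0$ is wrong and $|U|\le|L|$. The second is symmetric. Hence $\Rc\le|u_g-u_l|(R_++R_\tau)+2R_0+2R_1$, as in Theorem~4.2 of BIJ.

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
(a) Cells are closed, convex and $k$-dimensional. Thus $\ell_a-\ell_b$ is affine near $p$ if and only if it has the same formula on all cells containing $p$. It follows that $\cK$ is the union over conflicts of $F\cap F'$, and that $\cS$ is the union of $F\cap F'\cap\{G_a=G_b=0\}$. These are polytopes of dimension less than $k$, and $\cS=\{r=0\}$.

The function $r$ is formed by minima and maxima of $1$-Lipschitz functions. Each of them is piecewise affine, since the distance to a polytope in the maximum norm is the value of a linear program. So $r$ is $1$-Lipschitz, and $\cM$ is a finite union of polytopes on which $r$ is affine. Let $\kappa$ be the smallest positive value of $r$ at their vertices. Write $p$ as a convex combination of the vertices of one such polytope, and let $\lambda$ be the total weight on vertices where $r>0$. Then $r(p)\ge\kappa\lambda$. If $\lambda<1$, renormalizing the other weights gives a point of $\cS$ within $\lambda$ of $p$. If $\lambda=1$, then $\dist(p,\cS)\le\lambda$ trivially.

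(b) On the open ball of radius $\dist(p,\cK)$ around $p$, the function $\ell_a-\ell_b$ is locally affine and hence affine. The first claim follows by continuity. For the second, take a cell $F'$ containing $z$. All four terms in the definition of $r$ are less than $r(p)$, so $(a,b,F,F')$ is not a conflict.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Up to a common constant, $\ell_a=\ell^0_a+c_a$, where $\ell_a^0$ is the loss for $u^0$. Take a face $F$ of a cell for $u^0$, possibly the cell itself, a set $B\subseteq\cA$ with $|B|\ge2$, and $b_0\in B$. On $F$, the vector $(\ell^0_b-\ell^0_{b_0})_{b\in B\setminus\{b_0\}}$ is affine. Extend it to a map $\Phi_{F,B}$ on the affine hull of $F$. Whenever this map is not onto, exclude the costs for which $(c_{b_0}-c_b)_b$ lies in its image. The excluded costs lie in finitely many hyperplanes.

For any other costs, suppose that $|\cA(p)|\ge2$, and let $F$ be a face with $p$ in its relative interior. Then $\Phi_{F,\cA(p)}$ is onto. Small moves within $F$ can therefore make any member of $\cA(p)$ uniquely optimal, which proves (i). If $p\in\cS$, then $\dim F\le k-1$, and $p$ lies in the fiber of $\Phi_{F,\cA(p)}$ over $(c_{b_0}-c_b)_b$. There are finitely many such fibers, each of dimension at most $k-2$.
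\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We suppress $x$ and write
\[
\hat r=r(\hat m),\qquad \Delta_a=(\ell_a-\ell_{\hat a})(m),\qquad \tilde\Delta_a=(g_a-g_{\hat a})(x,m).
\]
Expectations in this proof are over a new $X$. Let $Z$ be the uniform deviation in Lemma~\ref{lem:deviation}. By empirical optimality,
\begin{equation}
\label{eq:erm}
\E[\tilde\Delta_{\hat\pi}-\tilde\Delta_\pi]\le2Z\quad(\pi\in\Pi\cup T\Pi),\qquad
\E[\tilde\Delta_{\check\pi}-\tilde\Delta_\pi]\le2Z\quad(\pi\in\Pi).
\end{equation}
By that lemma, it suffices to prove each bound with $2Z$ in place of $\xi(t)$. Part (a) follows from Eqn~\eqref{eq:erm} and the definition of $\Rc$.

(b) With plug-in classifiers, both $\Delta_a$ and $\tilde\Delta_a$ are within $\Lambda\epsilon$ of $G_a(\hat m)$. Let $J=\one\{\hat r\le3\epsilon\text{ or }\epsilon>h\}$, and let $Ta$ be the treatment that results from applying the veto to $a$. We claim that, for every $a$,
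\begin{equation}
\label{eq:pointwise}
\Delta_a\le2\tilde\Delta_a-\tilde\Delta_{Ta}+3\Lambda\epsilon J,\qquad
\tilde\Delta_{Ta}\le\Delta_a+2\Lambda\epsilon J .
\end{equation}
Suppose first that $a$ is vetoed. Then $\tilde\Delta_{Ta}=0$ and $G_a(\hat m)\ge\Lambda\hat r$. Therefore
\[
\Delta_a-2\tilde\Delta_a\le3\Lambda\epsilon-G_a(\hat m)\le\Lambda(3\epsilon-\hat r),\qquad -\Delta_a\le\Lambda(\epsilon-\hat r),
\]
which gives both inequalities. Suppose next that $a$ is not vetoed, so that $Ta=a$. If $J=1$, use $|\Delta_a-\tilde\Delta_a|\le2\Lambda\epsilon$. If $J=0$, then either $\dist(\hat m,\cK)\ge h\ge\epsilon$, or else $0=G_{\hat a}(\hat m)\le G_a(\hat m)<\Lambda\hat r$ and $\epsilon<\hat r$. In both cases Lemma~\ref{lem:radius}(b) gives $\Delta_a=\tilde\Delta_a$. This proves the claim.

Apply the first inequality in Eqn~\eqref{eq:pointwise} to $\hat\pi$ and the second to any $\pi\in\Pi$:
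\[
\Rs(\hat\pi)-\Rs(\pi)=\E[\Delta_{\hat\pi}-\Delta_\pi]
\le\E[\tilde\Delta_{\hat\pi}-\tilde\Delta_{T\hat\pi}]+\E[\tilde\Delta_{\hat\pi}-\tilde\Delta_{T\pi}]+5\Lambda\E[\epsilon J].
\]
Because $T\circ T=T$, both $T\hat\pi$ and $T\pi$ lie in $T\Pi$. By Eqn~\eqref{eq:erm}, the first two terms sum to at most $4Z$. Finally, Lemma~\ref{lem:radius}(a) gives $\kappa\dist(m,\cS)\le r(m)\le\hat r+\epsilon$. Hence
\begin{equation}
\label{eq:rho}
\E[\epsilon\one\{\hat r\le5\epsilon\}]\le\rho,
\end{equation}
and so $\E[\epsilon J]\le\rho+\E[\epsilon\one\{\epsilon>h\}]$.

(c) Choose $a^*\in\cA(m)$, and write $G_a=G_a(m)$ and $\tilde G_a=\tilde\Delta_a-\tilde\Delta_{a^*}$. The functions $\ell_a-\ell_{a^*}$ and $g_a-g_{a^*}$ are $\Lambda$-Lipschitz and agree at $\hat m$, so $|G_a-\tilde G_a|\le2\Lambda\epsilon$. Suppose that $\hat r>5\epsilon$. Then $G_{a^*}(\hat m)\le\Lambda\epsilon<\Lambda\hat r$. If also $G_a(\hat m)<\Lambda\hat r$, Lemma~\ref{lem:radius}(b) gives $G_a=\tilde G_a$. Otherwise $G_a\ge\Lambda(\hat r-\epsilon)\ge4\Lambda\epsilon$. In all cases,
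\[
|G_a-\tilde G_a|\le G_a/2+2\Lambda\epsilon\one\{\hat r\le5\epsilon\}.
\]
Together with Eqns~\eqref{eq:erm} and~\eqref{eq:rho}, this gives $\frac12\E G_{\check\pi}\le\frac32\E G_\pi+2Z+4\Lambda\rho$ for every $\pi\in\Pi$. Multiply by two, take the infimum over $\pi$, and subtract $\inf_\Pi\E G_\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Let $s=s_\beta$. For finite $q$, we have $\E[\epsilon\one\{\epsilon>s\}]\le\be^{\,q}s^{1-q}=s^{1+\beta}$. For $q=\infty$ this expectation is zero. On $\{\epsilon\le s\}$, the contribution to $\rho$ is at most $sC_0(6s/\kappa)^\beta$. Now apply Theorem~\ref{thm:upper}(b). A veto requires $\dist(\hat m,\cK)<h$, which implies $\dist(m,\cK)\le2h$ or $\epsilon>h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Bounding the sum of the signs on each interval separately and using the Cauchy--Schwarz inequality gives $\mathcal R_n(\Pi_V)\le|\cA|\sqrt{V/n}$. The upper bound in (a) then follows from Corollary~\ref{cor:margin} with $\hat d=d$.

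For the lower bounds, we use the set $N$ and the rescaling $z\mapsto z^s$ of Lemma~\ref{lem:local}, and write $\nu^s$ for the image of a distribution $\nu$. Fix $z_0\notin\cK$. Let $\Omega$ be the interior of $\cM$ with $\cS$ removed. It is open and dense, and it is connected by Assumption~\ref{a:nondeg}(ii).

\emph{The term $s_\beta^{1+\beta}$.}
Fix any $p\in\cS$, and take $\nu_a$, $b(a)$ and $\theta$ from Lemma~\ref{lem:ambiguous}. Let $s=s_\beta$, and let $I_1$ and $I_2$ be two of the intervals that define $\Pi_V$. Spread mass $s^\beta$ uniformly on $I_1$ and the remaining mass uniformly on $I_2$. Set $m=\hat m=z_0$ off $I_1$. On $I_1$, set $\hat m=p$ and draw $m$ from $\nu_a^s$ as in Lemma~\ref{lem:mixture}. This defines one prior for each $a\in\cA$.

Every draw has $\epsilon\le s\one\{X\in I_1\}$, and hence $\|\epsilon\|_q\le\be$. By Lemma~\ref{lem:local}, there is a $c_1\in(0,1]$ such that $\dist(m,\cS)$ is at least $c_1s$ on $I_1$ and at least $c_1$ elsewhere. The margin condition therefore holds when $C_0\ge c_1^{-\beta}$.

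The $\nu^s_a$ share a mean, so the frequencies $w_{1b}$ in Lemma~\ref{lem:mixture} are the same for all the priors. Choose $a$ with $w_{1a}\ge1/|\cA|$, and use the prior indexed by $a$. Since $b(a)\in\cA(p)$, Lemma~\ref{lem:local} gives $\int(\ell_a-\ell_{b(a)})\,d\nu_a^s\ge\theta s$. Compare the learner with the member of $\Pi_V$ that minimizes $\int\ell_b\,d\nu_a^s$ over $b$ on $I_1$ and is optimal at $z_0$ elsewhere. By Lemma~\ref{lem:mixture}, the worst-case expected excess loss is at least $\theta s^{1+\beta}/|\cA|$.

\emph{The term $\sqrt{V/n}$.}
At least two treatments are optimal at a critical point. By Assumption~\ref{a:nondeg}(i), at least two of the disjoint open sets $\{z\in\Omega:\cA(z)=\{a\}\}$ are nonempty. These sets cannot cover the connected set $\Omega$, so some $p\in\Omega$ has $|\cA(p)|\ge2$. In the corresponding set $N$, choose $z_+$ and $z_-$ with different unique optimal treatments. Both treatments lie in $\cA(p)$. By Lemma~\ref{lem:local}, there is a $\theta>0$ such that $G_b(z_+^s)+G_b(z_-^s)\ge\theta s$ for all $b$ and $s$.

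Let $X$ be uniform, let $\hat m=p$, and let $m$ equal $z_+^s$ or $z_-^s$ on each of the $V$ intervals, where $s=c_2\sqrt{V/n}$ and $c_2\le1$. These $2^V$ pairs lie in $\mathcal P_\beta$, because $\epsilon\le s\le\be$ and $m$ stays a fixed distance from $\cS$. In each of them, $\Pi_V$ contains a pointwise optimal policy. All outcome probabilities are bounded away from zero, so changing one interval gives a Kullback--Leibler divergence $O(ns^2/V)$ between the laws of the sample. For small $c_2$, the total variation distance is at most $1/2$. Pairing the laws that differ on a given interval, as in Assouad's argument, shows that this interval contributes at least $\theta s/(4V)$ to the average excess loss. Summing over the intervals gives $\theta s/4$. This completes (a).

\emph{Part (b).}
If $\cK=\cS$, every difference $\ell_a-\ell_b$ would be locally affine on $\Omega$ and hence affine on $\cM$, contradicting $\cS\ne\emptyset$. So take $p\in\cK\setminus\cS$, and $f=\ell_a-\ell_b$ that is not affine on the corresponding set $N$. There are finitely supported distributions $\nu$ and $\nu'$ on $N$ with the same mean and with $\theta\equiv\int f\,d\nu-\int f\,d\nu'>0$. After a small common translation, we may assume that their supports avoid the null set $\cK$.

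Let $s=s_\alpha$, and split $[0,1]$ into intervals $I_1,I_2,I_3$ with masses $s^\alpha/2$, $s^\alpha/2$ and $1-s^\alpha$. Let $\Pi$ consist of the two policies that take the values $(a,b,a)$ and $(b,a,a)$ on these intervals. Set $m=\hat m=z_0$ on $I_3$ and $\hat m=p$ elsewhere. One prior draws $m$ from $\nu^s$ on $I_1$ and from $(\nu')^s$ on $I_2$, and the other prior reverses these roles. As above, every draw has $\|\epsilon\|_q\le\be$ and satisfies the margin condition at $\cK$ with exponent $\alpha$. It also stays a fixed distance from $\cS$, and so lies in $\mathcal P_\beta$.

Under each prior, the average losses of the two policies differ by $\theta s^{1+\alpha}/2$, and the two priors rank them oppositely. The priors share the reference law of Lemma~\ref{lem:mixture}, under which the learner selects one of the policies with probability at least $1/2$. The prior that disfavors this policy gives the lower bound $\theta s^{1+\alpha}/4$.
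\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:points}]
Let $Q=\ell_0-\ell_1$, so that $\cS=\cK\cap\{Q=0\}$. Every affine piece of $b_1$ and $b_2$ has slope $u_g$ or $u_l$ in $p_1$, and slope $-u_g$ or $-u_l$ in $p_0$. Thus $b_2$, $L$ and $U$ are strictly increasing in $p_1$ and strictly decreasing in $p_0$. Because $L\le U$, so is $U^+-L^-$. Also, $Q(0,1)=u_g-c>0$ and $Q(1,0)=-u_l-c<0$. Moving from a zero of $Q$ toward either of these corners proves Assumption~\ref{a:nondeg}(i). Moreover, $Q$ has exactly one zero on the segment $p_0+p_1=1$, and it is in the open square.

For the constant comparators, $Q=b_2$ has its kinks exactly on this segment, where it equals $u_gp_1-u_lp_0-c$. Solving gives the stated point.

For the oracle, $Q=0$ if and only if $U+L=0$. The set $\cK$ is covered by the zero sets of $p_0+p_1-1$, $\tau$, $U$ and $L$. The first contains one zero of $Q$. On $\{\tau=0\}$ we have $U+L=(u_g-u_l)\min(p_0,1-p_0)-2c$, which has at most two zeros. If $U$ or $L$ vanishes together with $U+L$, then $\omega=b_1=0$, so $p$ is $(0,c/u_g)$ or $(1-c/u_g,1)$. This gives at most five points. Near the zero on $p_0+p_1=1$ we have $L<0<U$, so $Q=b_1+b_2$, which has a kink along that segment. This zero is therefore critical. In all cases $\cS$ is finite and $k=2$, which gives Assumption~\ref{a:nondeg}(ii).
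\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
(a) Fix $x$, and evaluate quantities without hats at $m(x)$. The functions $L$ and $U$ are $2\bar u$-Lipschitz, so
\[
\delta\equiv|\hat A-A|+|\hat W-W|=\max(|\hat U-U|,|\hat L-L|)\le2\bar u\epsilon .
\]
Treating, not treating and tossing the coin have worst-case regrets $(W-A)^+$, $(W+A)^+$ and $(W+|A|)/2$. The best deterministic action has regret $(W-|A|)^+$. Let $H$ be the regret of the coin rule minus this last quantity, and suppose that $H>0$.

If the rule treats, then $A<0$ and $H\le2|A|$. The inequality $\hat A>\hat W/6$ then gives $|A|+W/6<\delta$. The case in which the rule does not treat is symmetric. If it tosses the coin, then $|A|\le W/6+\delta$ and
\[
0<H\le(3|A|-W)/2\le3\delta/2-W/4,
\]
so $W<6\delta$ and $|A|<2\delta$. In every case,
\[
H\le2\delta\le4\bar u\epsilon,\qquad \max(|L|,|U|)=|A|+W\le8\delta\le16\bar u\epsilon .
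\]
Now $|u_g-u_l|\omega=U-L$ and $\min(u_g,u_l)|\tau-c/u_g|\le|b_1|$. It follows that $\omega+|\tau-c/u_g|\le C_u\epsilon$. Hence $\E[H^+]\le\rho_{\mathrm{coin}}$, which proves (a).

(b) Let $c=0$, and suppose that $\omega+|\tau|\le C_u\epsilon$ with $\epsilon>0$. We have
\[
\omega+|\tau|=\min\{\max(m_0,m_1),\ \max(1-m_0,1-m_1)\}.
\]
Choose $w$ with $|\hat m_w-m_w|=\epsilon$. Then $m_w\le C_u\epsilon$ or $1-m_w\le C_u\epsilon$. In the first case, since the divergence dominates the squared Hellinger distance,
\[
\mathrm{kl}(m_w,\hat m_w)\ge\big(\sqrt{m_w}-\sqrt{\hat m_w}\big)^2=\frac{\epsilon^2}{(\sqrt{m_w}+\sqrt{\hat m_w})^2}\ge\frac{\epsilon}{4(C_u+1)} .
\]
The second case is the same with $1-m_w$ and $1-\hat m_w$. Taking expectations and using $d_w\ge\eta$ proves the first claim. The others hold because $\omega\ge\zeta$ implies that the indicator in $\rho_{\mathrm{coin}}$ is at most $\one\{\zeta\le C_u\epsilon\}\le C_u\epsilon/\zeta$.

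(c) The band contributes at most $\E[H^+]$. Outside it, Lemma~\ref{lem:radius}(b) shows that each $g_a-g_b$ differs from $\ell_a-\ell_b$ at $m$ by at most $2\Lambda\epsilon\one\{\epsilon>h\}\le2\Lambda\epsilon^2/h$. Repeat the proof of Theorem~\ref{thm:upper}(a) with the scores set to zero on the band.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{lem:deviation}
Let $S_a=(g_a-g_{\hat a(X)})(X,\widehat\Gamma)$ and $\tilde\Delta_a=(g_a-g_{\hat a(X)})(X,m(X))$. With $\mathbb P_n$ denoting the sample mean, let $Z=\sup_{\pi\in\Pi\cup T\Pi}|\mathbb P_nS_{\pi(X)}-\E\tilde\Delta_{\pi(X)}|$. Then $\E[2Z]\le\xi(0)$, and $2Z\le\xi(t)$ with probability at least $1-\exp(-t^2/2)$. The same holds if $S_a$ and $\tilde\Delta_a$ are multiplied by the indicator of a fixed set of covariate values.
\end{lemma}

\begin{proof}
By Assumption~\ref{a:ignore},
\[
\E[\widehat\Gamma_{wy}\mid X]-m_{wy}(X)=\E[\hat\gamma_w-\gamma_w\mid X]\,\{m_{wy}(X)-\hat m_{wy}(X)\}.
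\]
Since $g_a-g_{\hat a}$ is affine and $\Lambda$-Lipschitz, the Cauchy--Schwarz inequality gives $|\E S_\pi-\E\tilde\Delta_\pi|\le\Lambda\sum_w\|\hat\gamma_w-\gamma_w\|_2\|\epsilon_w\|_2$ for every $\pi$.

Next, $|\widehat\Gamma-\hat m(X)|\le1/\eta$ implies $|S_a|\le B\equiv2\Lambda/\eta$. We have
\[
S_\pi=\sum_a\one\{\pi(X)=a\}S_a,\qquad S_{T\pi}=\sum_a\one\{\pi(X)=a\}S_a\one\{a\text{ is not vetoed at }X\}.
\]
Multipliers bounded by $B$ increase a Rademacher average by at most the factor $B$ \citep[Theorem~4.4]{Ledoux1991}. By symmetrization, $\E\sup|\mathbb P_nS_\pi-\E S_\pi|$ is therefore at most $2B\mathcal R_n(\Pi)$ over each of $\Pi$ and $T\Pi$, and at most $4B\mathcal R_n(\Pi)$ over their union. One observation changes the supremum by at most $2B/n$. By McDiarmid's inequality, it exceeds its mean by more than $Bt/\sqrt n$ with probability at most $\exp(-t^2/2)$. None of these steps is affected by an additional indicator.
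\end{proof}

\begin{lemma}
\label{lem:local}
For each $p\in\cM$ there is an $r_0\in(0,1]$ with the following properties. Let $N$ be the set of interior points of $\cM$ at distance less than $r_0$ from $p$. For $z\in N$ and $s\in(0,1]$, put $z^s=p+s(z-p)$. Then:
\begin{enumerate}
\item[(i)] $\ell_a(z^s)=(1-s)\ell_a(p)+s\ell_a(z)$ for all $a$;
\item[(ii)] $\ell_a(z)>\ell_b(z)$ whenever $a\notin\cA(p)$ and $b\in\cA(p)$;
\item[(iii)] for $\mathcal Z\in\{\cS,\cK\}$, $\dist(z^s,\mathcal Z)$ equals $s\dist(z,\mathcal Z)$ if $p\in\mathcal Z$, and is at least $r_0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $r_0$, every cell that meets $N$ contains $p$, which gives (i). Continuity gives (ii). Within distance $2r_0$ of $p$, the finite union of polytopes $\mathcal Z$ is empty if $p\notin\mathcal Z$, and otherwise coincides with a union of cones with apex $p$. In the latter case, a nearest point to any $z\in N$, whether in $\mathcal Z$ or in these cones, lies within $2r_0$ of $p$. This gives (iii).
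\end{proof}

\begin{lemma}
\label{lem:ambiguous}
Suppose that Assumption~\ref{a:nondeg}(i) holds. Let $p\in\cS$, and let $N$ be as in Lemma~\ref{lem:local}. There exist $\theta>0$, finitely supported distributions $(\nu_a)_{a\in\cA}$ on $N\setminus\cS$ with a common mean, and treatments $b(a)\in\cA(p)$, such that $\int(\ell_a-\ell_{b(a)})\,d\nu_a\ge\theta$ for every $a$.
\end{lemma}

\begin{proof}
All distributions in this proof are finitely supported on the open convex set $N$. For $a\in\cA(p)$, let $C_a$ be the set of $\mu\in N$ such that $\int(\ell_a-\ell_b)\,d\nu\le0$ for all $b\in\cA(p)$ and all $\nu$ with mean $\mu$. A strict violation survives small translations of $\nu$, so $C_a$ is closed in $N$.

Write $a\sim b$ if $\ell_a-\ell_b$ is affine on $N$. This is an equivalence relation. We first show that $\mu\in C_a\cap C_b$ implies $a\sim b$. In this case $f=\ell_a-\ell_b$ integrates to zero against every distribution with mean $\mu$. Let $\nu$ be arbitrary, with mean $z$. Choose $\lambda\in(0,1)$ and $z'\in N$ with $\lambda z+(1-\lambda)z'=\mu$. Both $\lambda\nu+(1-\lambda)\delta_{z'}$ and $\lambda\delta_z+(1-\lambda)\delta_{z'}$ have mean $\mu$, where $\delta_z$ is a point mass. Hence $\int f\,d\nu=f(z)$, and $f$ is affine.

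Suppose that the sets $C_a$ cover $N$. Their unions over equivalence classes are disjoint and closed in the connected set $N$, so only one union is nonempty. By Assumption~\ref{a:nondeg}(i) and continuity, each $a\in\cA(p)$ is uniquely optimal at some point of $N$. That point lies in no $C_b$ with $b\ne a$, so it lies in $C_a$. Thus every $C_a$ is nonempty, and all members of $\cA(p)$ are equivalent. By continuity, their differences are affine on a neighborhood of $p$, contradicting $p\in\cS$.

Some $\mu\in N$ therefore lies in no $C_a$. For each $a\in\cA(p)$, this supplies $b(a)$ and a distribution $\nu_a$ with mean $\mu$ and a positive integral. For $a\notin\cA(p)$, take $\nu_a=\delta_\mu$ and use Lemma~\ref{lem:local}(ii). Since $\cS$ is a null set, almost every small common translation moves all the supports off $\cS$ while keeping the integrals positive. Let $\theta$ be the smallest of these integrals.
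\end{proof}

\begin{lemma}
\label{lem:mixture}
Let $X$ have mass $\lambda_j$ spread uniformly on each of finitely many disjoint intervals $I_j$, and let treatment be assigned uniformly at random. Let $\nu_j$ be finitely supported on $\cM$ with mean $\mu_j$. Split each $I_j$ into $M$ equal pieces, and draw a constant value of $m$ on each piece independently from $\nu_j$. Fix $\hat m$ and a learner $\tilde\pi$. Let $w_{ja}$ be the expected fraction of $I_j$ assigned to $a$ under the reference law, in which $m=\mu_j$ on $I_j$. As $M\to\infty$, the prior average of $\E\Rs(\tilde\pi)$ converges to
\[
\sum_j\lambda_j\sum_aw_{ja}\int\ell_a\,d\nu_j .
\]
\end{lemma}

\begin{proof}
Add an independent test point $X_0$. With probability at least $1-(n+1)^2/M$, the points $X_0,\dots,X_n$ fall in distinct pieces. Conditional on such covariates, the values $m(X_i)$ are independent. The law of $(D_i,Y_i)$ is affine in $m(X_i)$, so the sample has the same conditional law as under the reference law, and it is independent of $m(X_0)$. Since the losses are bounded, the remaining event contributes $O(n^2/M)$.
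\end{proof}

\end{document}
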